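\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage[margin=30truemm]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{The Price of Unknown Drifts in Minimizing\\ Benchmark-Relative Drawdown Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
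\maketitle

\begin{abstract}
\noindent
Sekine and Wunsch minimize the expected discounted time during which the log-drawdown relative to a non-replicable benchmark exceeds a tolerance $\ell$, in a Black--Scholes market with a compact convex portfolio constraint. We determine, in two asymptotic regimes, how closely their value at a relative peak can be approached when the volatilities are known but the drifts of the assets and the benchmark are not.
As $\ell\to\infty$, the value is of order $e^{-s\ell}$ for an explicit $s>0$. Every strategy loses a factor of at least $\ell^{sk/2-o(1)}$ for almost every drift vector, where $k$ is the divergence, at an explicit point, of the projection onto the constraint set. One explicit strategy attains this exponent almost everywhere. Inserting estimated drifts into the optimal feedback instead loses a factor exponential in $\ell$, if the constraint is slack and the tradable relative risk premium is nonzero.
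For fixed $\ell$, we let the unhedgeable benchmark volatility $\eps$ tend to zero, with the best tracking portfolio interior to the constraint set and the normalized drifts in a compact set. The minimax factor is then $\exp\{(\Xi+o(1))/\sqrt\eps\}$, where $\Xi$ is an explicit weighted Gaussian width.
\end{abstract}

\section{Introduction}

A manager who is judged against an index has good reason to avoid long spells of underperformance, and occupation times measure such spells directly. Bayraktar and Young~\cite{BY} minimize the time that wealth spends below a fixed level, while Angoshtari, Bayraktar, and Young~\cite{ABY} and Brinker~\cite{Bri} minimize time in drawdown. Sekine and Wunsch~\cite{SWa} carry the criterion over to drawdowns relative to a non-replicable benchmark. Below the tolerance, their optimal exposure is the projection of a multiple of the relative risk premium onto the constraint set. The revised version~\cite{SWb} proves strong well-posedness for every compact convex constraint under non-replicability, so that the problem with known coefficients is settled.

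The optimal rule depends on expected returns, which are much harder to estimate than volatilities (Merton~\cite{Merton}). Non-replicability makes this dependence unavoidable. If the benchmark were an admissible portfolio, an investor could hold it and never suffer a relative drawdown, whatever the drifts. Since it is not, the investor is exposed while learning. In this paper we ask how far the results of Sekine and Wunsch extend to an investor who does not know the drifts.

The cost of learning is well understood for other criteria. Cover~\cite{Cov91} and Jamshidian~\cite{Jam} construct portfolios whose log-wealth trails the best constant portfolio by a logarithmic term. Kardaras, Koo, and Ruf~\cite{KKR} relate the expected loss of growth to the number of funds. In source coding, Rissanen~\cite{Ris} proves a logarithmic lower bound valid for almost all parameters. Closest to our work are Merhav~\cite{Merhav}, who studies universal strategies for exponential moments and extends Rissanen's bound to them, and Yagli, Altu\u g, and Verd\'u~\cite{YAV}, who compute the minimax R\'enyi redundancy. These two coding results concern finite alphabets and a given block length, and the logarithmic coefficient is half the number of parameters. We know of no corresponding result for the time in drawdown.

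We obtain three results.
First, for large tolerances we prove a lower bound for all strategies, valid for almost all drifts, and match it with one explicit strategy. The exponential decay rate of the value survives, but a power of the tolerance is lost. The power is determined by the divergence of the projection that appears in~\cite{SWa}. For a polyhedral constraint this divergence is the dimension of a face, and for a tracking-error limit it need not be an integer.
Second, we show that the optimal feedback with estimated drifts does not even retain the exponential rate, when the constraint is slack and the tradable relative risk premium is nonzero.
Third, for a fixed tolerance and a nearly replicable benchmark whose best tracking portfolio is interior to the constraint set, we find the logarithm of the minimax loss over any compact set of normalized drifts, including its leading constant. In this regime, ignorance of a single sign already costs a stretched exponential factor.

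Several ideas in the proofs are borrowed. The change of measure under which a risk-averse optimum becomes growth optimal follows the principle of~\cite[Theorem~1]{Merhav}. Comparison with a Bayesian mixture goes back to Barron~\cite{Bar}, and we combine it with the num\'eraire property under convex constraints (Karatzas and Kardaras~\cite{KK}). The divergence of a projection is the ``degrees of freedom'' of Stein~\cite{Ste} and Meyer and Woodroofe~\cite{MW}. Gr\"unwald and de Rooij~\cite{GdR} and Huang et al.~\cite{HLGS} show that misspecification and curvature, respectively, affect the regret of plug-in rules. The hedging step in our third result is a Brownian version of the prediction scheme of Cover~\cite{Cov67}.

Section~2 describes the market and the investor's information. Section~3 defines the price of unknown drifts and reduces it to a first-passage problem. The theorems are stated in Section~4 and illustrated in Section~5. All proofs are in the appendices.

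\section{Model Setup}

\subsection{Financial Market and Benchmark}

We use the market of~\cite{SWa}. There is a risk-free rate $r$, and $n$ risky assets and a benchmark follow
\[
\d S_t=\mathrm{diag}(S_t)(\sigma\d W_t+\mu\d t),\qquad
\d B_t=B_t(\sigma_B^\top\d W_t+\mu_B\d t),
\]
where $W$ is a $d$-dimensional Brownian motion and $\Sigma:=\sigma\sigma^\top>0$. The portfolio weights $\pi_t$ take values in $K\subset\R^n$. The following condition, taken from~\cite{SWa}, is always in force.

\begin{ass}\label{ass}
The constraint set $K$ is a nonempty compact convex set, and $\sigma_B\notin\sigma^\top K$.
\end{ass}

The investor knows $r,\sigma,\sigma_B,K$ and observes $(S,B)$, but does not know $(\mu,\mu_B)$.

\subsection{Relative Wealth and Control Variable}

Let $\pi_B:=\Sigma^{-1}\sigma\sigma_B$ be the unconstrained portfolio of least tracking error. Put
\[
\eps:=|\sigma_B-\sigma^\top\pi_B|,\qquad a_t:=\Sigma^{1/2}(\pi_t-\pi_B),\qquad C:=\Sigma^{1/2}(K-\pi_B).
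\]
Non-replicability means that $\eps>0$ or $0\notin C$. We write $\Pi$ for the metric projection of $\R^n$ onto $C$. Define
\begin{align*}
Z_t&:=\Sigma^{-1/2}\sigma W_t+mt,& m&:=\Sigma^{-1/2}(\mu-r\mathbf 1_n)-\Sigma^{1/2}\pi_B,\\
G_t&:=(\sigma^\top\pi_B-\sigma_B)^\top W_t+gt,& g&:=r-\mu_B+\pi_B^\top(\mu-r\mathbf 1_n)+\eps^2/2.
\end{align*}
Then $Z$ is an $n$-dimensional Brownian motion with drift $m$, the tradable relative risk premium. The process $G$, which is the log-relative wealth of $\pi_B$, is an independent Brownian motion with variance rate $\eps^2$ and drift $g$. Each of $(Z,G)$ and $(S,B)$ can be computed from the other without knowing the drifts. The parameter
\[
\theta:=(m,g)\in\R^{n+1}
\]
is an invertible affine function of $(\mu,\mu_B)$, and ``almost every'' refers to Lebesgue measure in either parametrization.

By It\^o's formula, the logarithm of wealth relative to the benchmark, normalized to start at zero, and its drawdown are
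\begin{equation}\label{eq:L}
L^a_t=\int_0^ta_u^\top\d Z_u-\frac12\int_0^t|a_u|^2\d u+G_t,\qquad X^a_t:=\max_{u\le t}L^a_u-L^a_t.
\end{equation}
Thus the investor starts at a relative peak. For a constant $a\in C$, the drift and variance rate of $L^a$ are
\[
b(a):=g+m^\top a-|a|^2/2,\qquad v(a):=|a|^2+\eps^2>0.
\]

\subsection{Admissible Controls}

We realize $(Z,G)$ as the coordinate process on path space, with right-continuous filtration $(\mathcal F_t)$ and laws $\PP_\theta$. A \emph{strategy} is a progressively measurable $C$-valued process, and $\mathscr A$ is the set of strategies. A strategy is therefore a rule that can be evaluated under every $\theta$. Stochastic integrals are taken in versions that are jointly measurable in the parameter~\cite{SY}.

\section{Optimization Problem and Reduction}

\subsection{Main Optimization Problem}

For a discount rate $\delta>0$ and a tolerance $\ell>0$, set
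\[
J_\ell(\theta,a):=\E_\theta\int_0^\infty e^{-\delta t}\mathbf 1_{\{X^a_t>\ell\}}\d t,\qquad
U_\ell(\theta):=\inf_{a\in\mathscr A}J_\ell(\theta,a).
\]
The optimal state process for known $\theta$ is a strong solution driven by $(Z,G)$ \cite[Theorem~4.4]{SWb}, so $U_\ell(\theta)$ is the value $\bar U(0)$ of Sekine and Wunsch. We study the \emph{price}
\[
\cP_\ell(\theta,a):=J_\ell(\theta,a)/U_\ell(\theta)\ge1,
\]
and ask how small one strategy can make it for many $\theta$ at once.

\subsection{Reduction to a First-Passage Problem}

For $a\in C$, the equation
\begin{equation}\label{eq:quad}
\Lambda_a(z):=\tfrac12v(a)z^2-b(a)z=\delta
\end{equation}
has one positive and one negative root. Let $s=s(\theta)$ be the largest positive root, and $-\bar r$ the largest negative root, as $a$ ranges over $C$. The number $\bar r>0$ is the recovery exponent of~\cite{SWa}. For $x>0$, put
\[
\tau^a_x:=\inf\{t:L^a_t=-x\},\qquad \Phi_x(\theta,a):=\E_\theta[e^{-\delta\tau^a_x}].
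\]
For $\eta>0$, the \emph{restarted strategy} $a^{[\eta]}$ follows $a$ until the log-relative wealth has risen by $\eta$. It then discards the past, applies $a$ to the subsequent increments of $(Z,G)$ until there is a further rise of $\eta$, and so on.

\begin{lem}\label{lem:red}
Let $0<\eta<\ell$ and $\chi:=1-e^{-\bar r\eta}$. For every $a\in\mathscr A$,
\[
\delta J_\ell(\theta,a)\ge\chi\,\Phi_{\ell+\eta}(\theta,a),\qquad
\delta J_\ell(\theta,a^{[\eta]})\le\chi^{-1}\Phi_{\ell-\eta}(\theta,a).
\]
\end{lem}
\begin{proof}See Appendix~\ref{A1}.\end{proof}

\subsection{The Drift Observed During a Deep Drawdown}

Let $a_*\in C$ be a point whose positive root in \eqref{eq:quad} is $s$. Write $L^*:=L^{a_*}$, and call $R^a:=L^*-L^a$ the \emph{regret} of $a$. Define
\[
y:=m-sa_*,\qquad h:=g-s\eps^2,\qquad\tilde\theta:=(y,h),\qquad c:=\frac{s\,v(a_*)}2+\frac\delta s,
\]
and write $\tP:=\PP_{\tilde\theta}$.

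\begin{lem}\label{lem:tilt}
{\rm(1)} We have $a_*=\Pi(m/(1+s))=\Pi(y)$.

\smallskip\noindent{\rm(2)} On $\mathcal F_t$, the density of $\tP$ with respect to $\PP_\theta$ is $e^{-sL^*_t-\delta t}$. Under $\tP$, the process $L^*$ has drift $-c<0$.

\smallskip\noindent{\rm(3)} For every $a\in\mathscr A$, the process $e^{-R^a}$ is a $\tP$-supermartingale, $\tau:=\tau^a_x$ is $\tP$-a.s.\ finite, and
\[
\Phi_x(\theta,a)=e^{-sx}\,\tE[e^{sR^a_\tau}]\ge e^{-sx}.
\]
Consequently, with $\eta$ and $\chi$ as in Lemma~\ref{lem:red},
\begin{equation}\label{eq:U}
\chi\,e^{-s(\ell+\eta)}\le\delta U_\ell(\theta)\le\chi^{-1}e^{-s(\ell-\eta)}.
\end{equation}

\noindent{\rm(4)} The maps $\theta\mapsto s$ and $\theta\mapsto\tilde\theta$ are continuous. Under the latter, preimages of null sets are null.
\end{lem}
\begin{proof}See Appendix~\ref{A2}.\end{proof}

\section{Main Results}

\subsection{Results for Large Tolerances}

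The projection $\Pi$ is $1$-Lipschitz and is the gradient of the convex function
\[
\phi(z):=\max_{a\in C}\{a^\top z-|a|^2/2\}.
\]
Hence $D:=\operatorname{div}\Pi$ exists almost everywhere, and we fix a Borel version with values in $[0,n]$. We call $\theta$ \emph{regular} if $y=y(\theta)$ is a Lebesgue point of $D$, that is, if for some number $k=k(\theta)$,
\[
\lim_{\eta\downarrow0}\ \eta^{-n}\int_{|z-y|\le\eta}|D(z)-k|\d z=0.
\]
We call $\theta$ \emph{smooth} if, moreover, $|D(z)-k|\le M|z-y|$ for some $M$ and almost all $z$. By Lebesgue's differentiation theorem and Lemma~\ref{lem:tilt}(4), almost every $\theta$ is regular. For such $\theta$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\theta):=\frac{sk}2=\frac s2\,(\operatorname{div}\Pi)(m-sa_*),
\end{equation}
where the divergence is understood as its Lebesgue value. Our first theorem is the lower bound.

\begin{thm}\label{thm:lower}
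{\rm(1)} Let $a\in\mathscr A$. For almost every $\theta$,
\[
\liminf_{\ell\to\infty}\frac{\log\cP_\ell(\theta,a)}{\log\ell}\ge\Gamma(\theta).
\]
For almost every smooth $\theta$, we have $\liminf_{\ell\to\infty}\ell^{-\Gamma(\theta)}\cP_\ell(\theta,a)>0$.

\smallskip\noindent{\rm(2)} Let $a^\ell\in\mathscr A$ depend arbitrarily on the tolerance. For every bounded Borel set $\Theta\subset\R^{n+1}$ and every $\zeta>0$,
\[
\lim_{\ell\to\infty}\operatorname{Leb}\bigl\{\theta\in\Theta:\cP_\ell(\theta,a^\ell)\le\ell^{\Gamma(\theta)-\zeta}\bigr\}=0.
\]
\end{thm}
\begin{proof}See Appendix~\ref{A3}.\end{proof}

To attain this bound, we restart the constrained Kelly rule for an estimated drift:
\begin{equation}\label{eq:hat}
\hat m_t:=\frac{Z_t}{1+t},\qquad\hat a_t:=\Pi(\hat m_t),\qquad a^\circ:=\hat a^{[1]}.
\end{equation}
The strategy $a^\circ$ does not depend on $\theta$, $\delta$, or $\ell$.

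\begin{thm}\label{thm:upper}
As $\ell\to\infty$,
\[
\cP_\ell(\theta,a^\circ)\le
\begin{cases}
O(\ell^{\,ns/2})&\text{for every }\theta,\\
\ell^{\,\Gamma(\theta)+o(1)}&\text{for every regular }\theta,\\
O(\ell^{\,\Gamma(\theta)})&\text{for every smooth }\theta.
\end{cases}
\]
In particular, $J_\ell(\theta,a^\circ)=\ell^{\,\Gamma(\theta)+o(1)}e^{-s\ell}$ for almost every $\theta$.
\end{thm}
\begin{proof}See Appendix~\ref{A4}.\end{proof}

In our coordinates, the optimal feedback of Sekine and Wunsch below the tolerance is $\Pi(\beta(X_t)m)$, where $0\le\beta\le1/(1+s(\theta))$; see \cite[Proposition~4.1 and Theorem~4.4]{SWb}. It is natural to replace $\theta$ in this rule by $\hat\theta_t:=(Z_t,G_t)/(1+t)$. The next result shows that doing so is far worse than \eqref{eq:hat}, whatever recovery rule is used.

\begin{prop}[Failure of Certainty Equivalence]\label{prop:CE}
Let $a^\ell\in\mathscr A$ satisfy
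\[
a^\ell_t=\Pi(\beta^\ell_t\hat m_t),\qquad0\le\beta^\ell_t\le\frac1{1+s(\hat\theta_t)},
\]
until its drawdown first reaches $\ell$. If $m\ne0$ and $a_*\in\operatorname{int}C$, then
\[
\liminf_{\ell\to\infty}\ell^{-1}\log\cP_\ell(\theta,a^\ell)>0.
\]
\end{prop}
\begin{proof}See Appendix~\ref{A5}.\end{proof}

\begin{rem}[Portfolio Management Interpretation]
An informed investor obtains the best decay rate by shrinking $m$ by the factor $1/(1+s)$. Along the paths that cause a deep drawdown, the sample drift is close to $y$ rather than $m$, and $\Pi(y)=\Pi(m/(1+s))$. On these paths the data have already supplied the right shrinkage. The rule in Proposition~\ref{prop:CE} shrinks a second time.
\end{rem}

\begin{rem}[The Exceptional Set]
The null set in Theorem~\ref{thm:lower} cannot be omitted. Given $\theta_1,\theta_2,\dots$, invest the fraction $2^{-j}$ of the initial capital in the constant strategy $a_*(\theta_j)$. The aggregate is admissible by convexity, and its regret for $\theta_j$ is at most $j\log2$. By Lemmas~\ref{lem:red} and~\ref{lem:tilt}, its restarted version has bounded price at each $\theta_j$.
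\end{rem}

\subsection{Results for Nearly Replicable Benchmarks}

We now fix $\ell$, $\delta$, and $C$, and let $\eps\downarrow0$. In this subsection we add the following condition.

\begin{ass}\label{ass2}
We have $\pi_B\in\operatorname{int}K$, or equivalently $0\in\operatorname{int}C$. The parameter is $\theta=(m,\eps\gamma)$, where the normalized drift $\vartheta:=(m,\gamma)$ lies in a fixed nonempty compact set $\Theta\subset\R^{n+1}$.
\end{ass}

The number $\gamma$ is the ratio of drift to volatility of the unhedgeable term $G$. Put
\[
\rho(\vartheta):=\sqrt{|m|^2+\gamma^2+2\delta},\qquad\nu(\vartheta):=\rho(\vartheta)+\gamma>0,
\]
and let $\Theta_\rho:=\{\vartheta\in\Theta:\rho(\vartheta)=\rho\}$. Let $N$ be a standard Gaussian vector in $\R^n$. For a nonempty compact $\cS\subset\Theta$, define $w(\cS)\ge0$ as the unique solution $w$ of
\begin{equation}\label{eq:w}
\E\max_{\vartheta\in\cS}\frac{m^\top N-w}{\nu(\vartheta)}=0.
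\end{equation}
The left side is continuous in $w$, is nonnegative at $w=0$, and decreases strictly to $-\infty$. If $\nu$ is constant on $\cS$, then $w(\cS)$ is the Gaussian width $\E\max_\cS m^\top N$.

\begin{thm}\label{thm:eps}
Let Assumption~\ref{ass2} hold.

\smallskip\noindent{\rm(1)} Uniformly on $\Theta$, we have $\log U_\ell(\theta)=-\nu(\vartheta)\ell/\eps+O(\log(1/\eps))$.

\smallskip\noindent{\rm(2)} The minimax price satisfies
\[
\lim_{\eps\downarrow0}\ \sqrt\eps\,\log\inf_{a\in\mathscr A}\sup_{\vartheta\in\Theta}\cP_\ell(\theta,a)
=\Xi:=\sup_{\rho\in\rho(\Theta)}w(\Theta_\rho)\sqrt{\ell/\rho}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{A6}.\end{proof}

\begin{rem}[Geometric Interpretation]
For small $\eps$, the drift observed on the way to a breach is approximately $(0,-\eps\rho)$. Such a path reveals $\rho$ but does not distinguish between the points of $\Theta_\rho$. It lasts about $\ell/(\eps\rho)$, and $\Xi/\sqrt\eps$ is the cost of hedging against the worst slice $\Theta_\rho$ over that time.
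\end{rem}

\begin{rem}[Past Data]
For $\eps>0$, Theorems~\ref{thm:lower}(1) and~\ref{thm:eps} remain true if the investor also has a past record of $(Z,G/\eps)$ of fixed length. The record is independent of the future, and its laws for different drifts are equivalent. For Theorem~\ref{thm:lower}(1), condition on the record and apply Fubini's theorem and Fatou's lemma. The lower bound in Theorem~\ref{thm:eps} uses finitely many $\vartheta$ at a time. Integrating against the minimum of their laws gives one record for which all their conditional prices are at most a fixed multiple of the worst unconditional price.
\end{rem}

\section{Examples}

\begin{ex}[Polyhedral Constraints]
Let $K$ be a polytope. Outside finitely many hyperplanes, $\Pi$ agrees locally with the orthogonal projection onto the affine hull of a face. Hence almost every $\theta$ is smooth, with $k$ equal to the dimension of the smallest face of $C$ containing $a_*$. For long-only portfolios with a leverage bound, $k$ is the number of risky assets held at $a_*$, less one if the bound is binding. At a vertex, $k=0$ and the price of $a^\circ$ stays bounded.
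\end{ex}

\begin{ex}[A Tracking-Error Limit]
Let $\eps>0$. A bound on tracking-error volatility gives $C=\{|a|\le\bar a\}$. If $|m|<(1+s)\bar a$, then $k=n$. If $|m|>(1+s)\bar a$, then $\Pi(z)=\bar az/|z|$ near $y$, and
\[
k=\frac{(n-1)\bar a}{|m|-s\bar a}.
\]
In both cases $\theta$ is smooth. Here $k$ is in general not a count of parameters.
\end{ex}

\begin{ex}[The Market of Sekine and Wunsch]
Take the data of \cite[Section~5]{SWa}, with a continuously rebalanced benchmark. Then $n=1$, $\eps=0.07$, $m\approx0.309$, $g=-0.01255$, $\delta=0.03$, and $C=[-0.135,0.225]$. Solving \eqref{eq:quad} gives $s\approx3.25$ and $a_*\approx0.073\in\operatorname{int}C$. Thus $\Gamma\approx1.62$, and Proposition~\ref{prop:CE} applies. These statements are asymptotic in $\ell$ and do not quantify the loss at a particular tolerance.
\end{ex}

\begin{ex}[An Unknown Direction]
In Theorem~\ref{thm:eps}, take $\Theta=\{(m,0):|m|\le\bar m\}$. Then
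\[
\Xi=\frac{\bar m\sqrt\ell}{(\bar m^2+2\delta)^{1/4}}\,\E|N|,
\]
which grows like $\sqrt n$. If $m$ is known to be $\bar m$ times one of the coordinate vectors, $\E|N|$ is replaced by $\E\max_iN_i\sim\sqrt{2\log n}$. If only the sign of a vector of length $\bar m$ is unknown, it is replaced by $\sqrt{2/\pi}$.
\end{ex}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:red}}\label{A1}

We have $\Lambda_a(-\bar r)\le\delta$ for all $a\in C$, so $\exp(\bar rL^a_t-\delta t)$ is a positive $\PP_\theta$-supermartingale for every strategy. Let $T$ be a stopping time, and let $T'$ be the first later time at which $L^a=L^a_T+\eta$. Optional sampling, conditionally on $\mathcal F_T$, gives
\begin{equation}\label{eq:rise}
\E_\theta[e^{-\delta T'}]\le e^{-\bar r\eta}\,\E_\theta[e^{-\delta T}].
\end{equation}
Take $T=\tau^a_{\ell+\eta}$. On $[T,T')$ we have $X^a\ge-L^a>\ell$. Hence $\delta J_\ell\ge\E_\theta[e^{-\delta T}-e^{-\delta T'}]$, and the first inequality follows.

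For the second, let $L$ be the log-relative wealth of $a^{[\eta]}$, and let $T_j$ be its hitting time of $j\eta$. By \eqref{eq:rise}, $\E_\theta[e^{-\delta T_j}]\le e^{-j\bar r\eta}$, and in particular $T_j\to\infty$. On $[T_j,T_{j+1})$ the running maximum is at most $L_{T_j}+\eta$. A drawdown above $\ell$ therefore requires $L_t-L_{T_j}<-(\ell-\eta)$. By the strong Markov property of $(Z,G)$, this interval contributes at most $e^{-j\bar r\eta}\Phi_{\ell-\eta}(\theta,a)/\delta$ to the cost. Summing over $j\ge0$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{A2}

(1) We have $\Lambda_a(s)\ge\delta$ on $C$, with equality at $a_*$. Up to a term independent of $a$, $\Lambda_a(s)$ equals $\frac12s(1+s)|a-m/(1+s)|^2$. Thus $a_*=\Pi(m/(1+s))$. Since $y-a_*=(1+s)(m/(1+s)-a_*)$, it follows that
\begin{equation}\label{eq:vi}
(y-a_*)^\top(a-a_*)\le0\qquad(a\in C),
\end{equation}
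which means that $\Pi(y)=a_*$.

\medskip\noindent(2) The identity $\Lambda_{a_*}(s)=\delta$ shows that $e^{-sL^*_t-\delta t}$ is the stochastic exponential of $-s$ times the martingale part of $L^*$. By Girsanov's theorem it changes the drifts of $(Z,G)$ to $(y,h)$, and that of $L^*$ to $b(a_*)-sv(a_*)=-c$.

\medskip\noindent(3) With the $\tP$-Brownian motion $\tilde W_t:=Z_t-yt$, equation \eqref{eq:L} gives
\begin{equation}\label{eq:R}
R^a_t=-\int_0^t(a_u-a_*)^\top\d\tilde W_u+\int_0^t\Bigl\{\frac12|a_u-a_*|^2-(y-a_*)^\top(a_u-a_*)\Bigr\}\d u.
\end{equation}
By \eqref{eq:vi}, $e^{-R^a}$ is a positive supermartingale, so $\inf_tR^a_t>-\infty$ a.s. Hence $L^a=L^*-R^a\to-\infty$ and $\tau<\infty$. Changing measure at $\tau$ yields
\[
\Phi_x(\theta,a)=\tE[e^{sL^*_\tau}]=e^{-sx}\,\tE[e^{sR^a_\tau}].
\]
Since $\tE[e^{-R^a_\tau}]\le1$, Jensen's inequality gives $\tE[e^{sR^a_\tau}]\ge1$. Equality holds for $a\equiv a_*$, and Lemma~\ref{lem:red} now gives \eqref{eq:U}.

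\medskip\noindent(4) The positive root of \eqref{eq:quad} is jointly continuous in $(a,\theta)$, and $C$ is compact. So $s$ is continuous, and by (1) so is $\tilde\theta$. The $\tP$-drift of $L^*$ also equals $h+\phi(y)$, whence
\[
h=\mathfrak h(y,s):=-\phi(y)-\frac s2v(\Pi(y))-\frac\delta s,\qquad
\theta=\Psi(y,s):=\bigl(y+s\Pi(y),\ \mathfrak h(y,s)+s\eps^2\bigr).
\]
Let $\mathcal N\subset\R^{n+1}$ be a Borel null set. For fixed $y$, the function $\mathfrak h(y,\cdot)$ is smooth on $(0,\infty)$ with exactly one critical point. By Fubini's theorem, $\mathcal N':=\{(y,s):(y,\mathfrak h(y,s))\in\mathcal N\}$ is null. The preimage of $\mathcal N$ is contained in $\Psi(\mathcal N')$, which is null because $\Psi$ is locally Lipschitz.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{A3}

\noindent\textbf{Step 1: Early regret forces a high price.}
We claim that for each $\theta$ there are $\kappa,\ell_0>0$ with the following property. For all $\ell\ge\ell_0$, $a\in\mathscr A$, $t\le\ell/(4c)$, and $z\le\ell/2$,
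\begin{equation}\label{eq:early}
\tP(R^a_t\ge z)\ge\tfrac12\quad\Longrightarrow\quad\cP_\ell(\theta,a)\ge\kappa e^{sz}.
\end{equation}
Let $\tau:=\tau^a_{\ell+1}$. Optional sampling for $e^{-R^a}$, and the conditional Jensen inequality for the decreasing convex function $u\mapsto u^{-s}$, give
\[
\tE[e^{sR^a_\tau}]\ge\tE[e^{sR^a_{\tau\wedge t}}].
\]
Since $L^*$ has drift $-c$, the event $\{\min_{u\le\ell/(4c)}L^*_u\ge-\ell/2\}$ has $\tP$-probability at least $3/4$ for large $\ell$. On this event, $\tau\le t$ implies $R^a_\tau=L^*_\tau+\ell+1\ge z$. Therefore $\tP(R^a_{\tau\wedge t}\ge z)\ge1/4$. Lemmas~\ref{lem:red} and~\ref{lem:tilt}(3), with $\eta=1$, prove \eqref{eq:early} with $\kappa=\chi^2e^{-2s}/4$.

\medskip\noindent\textbf{Step 2: Comparison with $\hat a$.}
Fix $h'\in\R$, let $\mathfrak n$ be the standard Gaussian law on $\R^n$, and put $\mathbb M:=\int\PP_{(y',h')}\,\mathfrak n(\mathrm dy')$. On $\mathcal F_t$, the density of $\mathbb M$ with respect to $\PP_{(0,h')}$ is
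\[
(1+t)^{-n/2}\exp\frac{|Z_t|^2}{2(1+t)},
\]
which is the stochastic exponential of $\int\hat m^\top\d Z$. So $Z-\int\hat m_u\d u$ is an $\mathbb M$-Brownian motion. The calculation \eqref{eq:R}, with $(\hat m_u,\hat a_u)$ in place of $(y,a_*)$, shows that $\exp(L^a-L^{\hat a})$ is a positive $\mathbb M$-supermartingale. For $\xi^a:=\sup_t(L^a_t-L^{\hat a}_t)$, the maximal inequality gives
\begin{equation}\label{eq:ville}
\int\PP_{(y',h')}(\xi^a>\lambda)\,\mathfrak n(\mathrm dy')\le e^{-\lambda}\qquad(\lambda\ge0,\ a\in\mathscr A).
\end{equation}

\medskip\noindent\textbf{Step 3: A bound at a regular parameter.}
Let $\theta$ be regular and $t=\ell/(4c)$. With the notation of Appendix~\ref{B}, Lemma~\ref{lem:path} gives
\[
R^a_t\ge\frac k2\log(1+t)-\Bigl(\frac12H_t+\Delta_t\Bigr)-\xi^a.
\]
By Lemmas~\ref{lem:path} and~\ref{lem:H} and Jensen's inequality, $\tE[H_t/2+\Delta_t]$ is $o(\log\ell)$, and it is bounded if $\theta$ is smooth. With probability at least $3/4$, the nonnegative variable $H_t/2+\Delta_t$ is at most four times its mean. By \eqref{eq:early}, for $\ell\ge\ell_1(\theta)$, all $a\in\mathscr A$, and all $\lambda\ge0$,
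\begin{equation}\label{eq:key}
\tP(\xi^a>\lambda)\le\tfrac14\quad\Longrightarrow\quad\log\cP_\ell(\theta,a)\ge\Gamma(\theta)\log\ell-s\lambda-e_\theta(\ell).
\end{equation}
Here $e_\theta(\ell)=o(\log\ell)$ does not depend on $a$ or $\lambda$, and it is bounded if $\theta$ is smooth.

\medskip\noindent\textbf{Step 4: Conclusion.}
For a fixed $a$, \eqref{eq:ville} shows that $\PP_{(y',h')}(\xi^a=\infty)=0$ for almost every $(y',h')$. By Lemma~\ref{lem:tilt}(4), for almost every $\theta$ the hypothesis of \eqref{eq:key} holds with some finite $\lambda$. This proves (1).

For (2), take $\lambda_\ell:=\sqrt{\log\ell}$ and
\[
\mathcal N_\ell:=\{\theta'\in\R^{n+1}:\PP_{\theta'}(\xi^{a^\ell}>\lambda_\ell)>1/4\}.
\]
By \eqref{eq:ville}, its standard Gaussian measure is at most $4e^{-\lambda_\ell}$. The image of Lebesgue measure on $\Theta$ under $\theta\mapsto\tilde\theta$ is finite and absolutely continuous, so $\operatorname{Leb}\{\theta\in\Theta:\tilde\theta\in\mathcal N_\ell\}\to0$. By \eqref{eq:key}, the indicator of
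\[
\{\theta\in\Theta:\tilde\theta\notin\mathcal N_\ell,\ \cP_\ell(\theta,a^\ell)\le\ell^{\Gamma(\theta)-\zeta}\}
\]
tends to zero at each regular $\theta$. Dominated convergence proves (2).\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{A4}

By Lemma~\ref{lem:path}, $R^{\hat a}_t\le\bar R_t:=\frac12A_t+\frac12|a_*|^2$, and $\bar R$ is continuous, nonnegative, and nondecreasing. Put $x:=\ell-1$ and
\[
T:=\inf\{t:L^*_t-\bar R_t\le-x\},\qquad\tau^*:=\inf\{t:L^*_t=-x\}.
\]
Then $T\le\tau^{\hat a}_x$ and $T\le\tau^*$. By Lemma~\ref{lem:tilt}(2),
\[
\Phi_x(\theta,\hat a)\le\E_\theta[e^{-\delta T}]=\tE[e^{sL^*_T}]\le e^{-sx}\,\tE[e^{s\bar R_{\tau^*}}].
\]
Lemma~\ref{lem:red} and \eqref{eq:U} therefore give $\cP_\ell(\theta,a^\circ)\le O(1)\,\tE[e^{sA_{\tau^*}/2}]$.

Since $0\le D\le n$, we have $A_{\tau^*}\le A_\ell+n\log(1+\tau^*/\ell)$. For $0\le\lambda\le c^2/(2v(a_*))$, the first-passage formula for Brownian motion with drift gives
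\[
\tE[e^{\lambda\tau^*}]=\exp\frac{x\bigl(c-\sqrt{c^2-2\lambda v(a_*)}\bigr)}{v(a_*)}\le e^{2\lambda x/c}.
\]
Taking $\lambda=1/\ell$ shows that every moment of $\tau^*/\ell$ stays bounded. By the Cauchy--Schwarz inequality,
\[
\cP_\ell(\theta,a^\circ)\le O(1)\,\bigl(\tE[e^{sA_\ell}]\bigr)^{1/2}.
\]
The first bound follows from $A_\ell\le n\log(1+\ell)$. The other two follow from $A_\ell\le k\log(1+\ell)+H_\ell$ and Lemma~\ref{lem:H}. The last assertion follows from Theorem~\ref{thm:lower}(1) and \eqref{eq:U}.\qed

\subsection{Proof of Proposition~\ref{prop:CE}}\label{A5}

An interior point of $C$ is the projection only of itself, so $y=a_*=m/(1+s)\ne0$. Fix $\beta_0$ with $1/(1+s(\tilde\theta))<\beta_0<1$. For the same reason, and by compactness,
\[
2\eta:=\min_{0\le\beta\le\beta_0}|\Pi(\beta y)-a_*|>0.
\]
Under $\tP$ we have $\hat\theta_u\to\tilde\theta$ a.s. Choose a deterministic $t_0$ such that, with probability at least $3/4$,
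\[
|\hat m_u-y|\le\eta\quad\text{and}\quad1/(1+s(\hat\theta_u))\le\beta_0\qquad\text{for all }u\ge t_0.
\]
On this event, $|a^\ell_u-a_*|\ge\eta$ for all $u\ge t_0$ before the drawdown reaches $\ell$.

Choose $\zeta\in(0,1/(4c)]$ so small that $\eta^2\zeta\le2$ and the $\tP$-drift of every $L^a$ is at most $1/(2\zeta)$ in absolute value. Put $t:=\zeta\ell$. By Doob's inequality, with probability tending to one the martingale parts of $L^{a^\ell}$ and $R^{a^\ell}$ are bounded by $\ell^{3/4}$ on $[0,t]$. In that case the drawdown is at most $\ell/2+2\ell^{3/4}<\ell$ on $[0,t]$. Hence, for large $\ell$, \eqref{eq:vi} and \eqref{eq:R} give
\[
R^{a^\ell}_t\ge\tfrac12\eta^2(t-t_0)-\ell^{3/4}\ge\tfrac14\eta^2\zeta\ell
\]
with probability at least $1/2$. Now apply \eqref{eq:early}.\qed

\subsection{Proof of Theorem~\ref{thm:eps}}\label{A6}

On $\Theta$, both $\rho$ and $\nu$ are bounded and bounded away from zero. We omit their argument when it is clear.

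\medskip\noindent\textbf{Step 1: The value for known drifts.}
For $z>0$, we have $z\le s$ if and only if $\min_C\Lambda_a(z)\le\delta$. Take $z=\nu/\eps+\lambda$ with $\lambda$ fixed. For small $\eps$ the point $m/(1+z)$ lies in $C$, so
\[
\min_{a\in C}\Lambda_a(z)-\delta=\frac{(\eps z-\gamma)^2-\rho^2}2+\frac{|m|^2}{2(1+z)}
=\eps\Bigl(\rho\lambda+\frac{|m|^2}{2\nu}+o(1)\Bigr)
\]
uniformly on $\Theta$. Taking $\lambda=1$, and then $\lambda$ sufficiently negative, gives $s=\nu/\eps+O(1)$. Also, $\bar r$ is bounded away from zero because $b$ and $v$ are uniformly bounded. With $\eta=\eps$ we thus have $\chi^{-1}=O(1/\eps)$, and \eqref{eq:U} proves (1).

\medskip\noindent\textbf{Step 2: One measure for each slice.}
For $\vartheta\in\Theta_\rho$, let $\Q:=\PP_{(0,-\eps\rho)}$, which depends on $\vartheta$ only through $\rho$. Under $\Q$, the process $Z$ is a standard Brownian motion, and $G_t=\eps(W'_t-\rho t)$ for an independent Brownian motion $W'$. Since $\rho^2=|m|^2+\gamma^2+2\delta$,
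\[
\frac{\mathrm d\PP_\theta}{\mathrm d\Q}\Big|_{\mathcal F_t}=\exp\bigl(m^\top Z_t+\nu G_t/\eps+\delta t\bigr).
\]
For a strategy $a$, put
\[
M_t:=L^a_t-G_t,\qquad\cR_t:=m^\top Z_t-\nu M_t/\eps.
\]
The process $e^M$ is a positive $\Q$-martingale and $G_t\to-\infty$, so $\tau:=\tau^a_x$ is $\Q$-a.s.\ finite. As $G_\tau=-x-M_\tau$, we obtain
\begin{equation}\label{eq:Q}
\Phi_x(\theta,a)=e^{-\nu x/\eps}\,\E^\Q[e^{\cR_\tau}].
\end{equation}

\medskip\noindent\textbf{Step 3: The lower bound.}
Let $\Xi'$ be a real number strictly larger than the lower limit of the expression in (2), and put $x:=\ell+\eps$. By Lemma~\ref{lem:red}, Step~1, and \eqref{eq:Q}, along a sequence $\eps\downarrow0$ there are strategies with
\[
\E^\Q[e^{\cR_\tau}]\le e^{\Xi'/\sqrt\eps}\qquad\text{for all }\vartheta\in\Theta.
\]
Fix $\rho\in\rho(\Theta)$ and finitely many $\vartheta_i=(m_i,\gamma_i)\in\Theta_\rho$, with $\nu_i:=\nu(\vartheta_i)$. They share the same $\Q$, under which the expectations in this step are taken. Put
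\[
Y:=\sqrt\eps\,Z_\tau,\qquad F:=M_\tau/\sqrt\eps,\qquad V_i:=m_i^\top Y-\nu_iF-\Xi'.
\]
Then $\E[e^{V_i/\sqrt\eps}]\le1$, so $\E[V_i^+]\le\sqrt\eps$. Moreover,
\begin{equation}\label{eq:F}
F\ge\max_i\frac{m_i^\top Y-\Xi'}{\nu_i}-\sum_i\frac{V_i^+}{\nu_i}.
\end{equation}

We show that $Y$ is asymptotically Gaussian, although $\tau$ depends on the strategy. From $-x\le\E[L^a_{\tau\wedge t}]\le-\eps\rho\,\E[\tau\wedge t]$ we get $\E[\tau]\le t_*:=x/(\eps\rho)$. Hence $\E|Y|^2\le nx/\rho$, and $F$ is integrable with $\E[F]\le0$. By \eqref{eq:F}, $\E|F|\le2\E[F^-]=O(1)$. The identity $L^a_\tau=-x$ reads
\[
\eps\rho(\tau-t_*)=\sqrt\eps\,F+\eps W'_\tau,
\]
and $\E|W'_\tau|\le\sqrt{t_*}$. It follows that $\E|\tau-t_*|=O(\eps^{-1/2})$, and therefore
\[
\E|Y-\sqrt\eps\,Z_{t_*}|^2=n\eps\,\E|\tau-t_*|\to0.
\]
The vector $\sqrt\eps\,Z_{t_*}$ has the law of $\sqrt{x/\rho}\,N$. Taking expectations in \eqref{eq:F} and letting $\eps\downarrow0$ gives
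\[
\E\max_i\frac{\sqrt{\ell/\rho}\;m_i^\top N-\Xi'}{\nu_i}\le0.
\]
Let the finite set increase to a dense subset of $\Theta_\rho$. By monotone convergence and \eqref{eq:w}, $\Xi'\ge w(\Theta_\rho)\sqrt{\ell/\rho}$. Thus the lower limit is at least $\Xi$.

\medskip\noindent\textbf{Step 4: A hedging block.}
Fix $\zeta>0$ with $4\zeta<\sqrt{2\delta}$. For a nonempty compact $\cS\subset\Theta$, define
\[
f(z):=\max\Bigl\{\max_{\vartheta\in\cS}\frac{m^\top z-w(\cS)-\zeta}{\nu},\ \max_{\vartheta\in\Theta}\frac{m^\top z-\kappa_\cS}{\nu}\Bigr\}.
\]
The first inner maximum has strictly negative mean at $z=N$. By dominated convergence, we can choose $\kappa_\cS>0$ so large that $\E f(N)\le0$. For $T>0$, put
\[
\psi(t,z):=\sqrt T\;\E f\Bigl(\frac{z+\sqrt{T-t}\,N}{\sqrt T}\Bigr),\qquad a_t:=\eps\nabla\psi(t,Z_t)\quad(t<T).
\]
Since $|\nabla\psi|\le\max_\Theta|m|/\nu$, this control lies in $C$ for small $\eps$. The function $\psi$ solves the backward heat equation, $\psi(0,0)\le0$, and $\psi(t,z)\ge\sqrt Tf(z/\sqrt T)$ by convexity. It\^o's formula gives $\int_0^ta_u^\top\d Z_u\ge\eps\sqrt Tf(Z_t/\sqrt T)$. Hence, a.s.\ for all $t\le T$,
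\begin{equation}\label{eq:block}
m^\top Z_t-\frac\nu\eps\int_0^ta_u^\top\d Z_u\le
\begin{cases}(w(\cS)+\zeta)\sqrt T&\text{for }\vartheta\in\cS,\\ \kappa_\cS\sqrt T&\text{for }\vartheta\in\Theta.\end{cases}
\end{equation}
We call this control the block $(\cS,T)$.

\medskip\noindent\textbf{Step 5: The upper bound.}
Fix a finite $\zeta$-net in $\rho(\Theta)$, and write
\[
\Theta_{\rho',\zeta}:=\{\vartheta\in\Theta:|\rho(\vartheta)-\rho'|\le3\zeta\},\qquad
\Xi_\zeta:=\sup_{\rho'\in\rho(\Theta)}\bigl(w(\Theta_{\rho',\zeta})+\zeta\bigr)\sqrt{\frac\ell{\rho'-4\zeta}}.
\]
Define $a$ by concatenating the following blocks, each applied to the increments of $Z$ from its starting time.
\begin{itemize}
\item[(i)] Use the block $(\Theta,T_1)$ with $T_1:=\eps^{-3/4}$. Let $\hat\rho$ be the net point nearest to $-G_{T_1}/(\eps T_1)$, taking the smaller one in case of a tie.
\item[(ii)] Use the block $(\Theta_{\hat\rho,\zeta},T_2)$ with $T_2:=\ell/(\eps(\hat\rho-4\zeta))$.
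\item[(iii)] Repeat the block $(\Theta,1/\eps)$ forever.
\end{itemize}
Only finitely many sets $\cS$ occur. Below, $\kappa$ and $\kappa'$ denote positive constants independent of $\eps$ and $\vartheta$.

Fix $\vartheta\in\Theta_\rho$ and put $t_1:=\ell/(\eps(\rho-\zeta))$. Since $|a|=O(\eps)$, the quadratic term in $M$ contributes at most $\kappa\eps t$ to $\cR_t$. Summing the second bound of \eqref{eq:block} over the blocks gives
\begin{equation}\label{eq:crude}
\cR_t\le\kappa\eps^{-1/2}(1+\eps t)\qquad(t\ge0).
\end{equation}
On the event $E:=\{|W'_{T_1}|\le\zeta T_1\}$ we have $|\hat\rho-\rho|\le3\zeta$. There $\vartheta\in\Theta_{\hat\rho,\zeta}$ and $T_2\ge t_1$, so the first bound of \eqref{eq:block} gives
\begin{equation}\label{eq:fine}
\cR_t\le\Xi_\zeta\,\eps^{-1/2}+\kappa\eps^{-3/8}\qquad(t\le t_1).
\end{equation}

Let $\tau:=\tau^a_{\ell-\eps}$. Under $\Q$, the process $L^a$ has drift at most $-\eps\rho$, and its quadratic variation is at most $\kappa\eps^2t$. For $t\ge t_1$, the event $\{\tau>t\}$ forces its martingale part to exceed $\eps\rho t-\ell\ge\eps\zeta t$. The exponential martingale inequality gives $\Q(\tau>t)\le e^{-\kappa't}$ for such $t$. By \eqref{eq:crude}, uniformly in $\vartheta$,
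\begin{align*}
\E^\Q[e^{\cR_\tau};\tau>t_1]&\le\sum_{j\ge0}\exp\bigl\{\kappa\eps^{-1/2}+\kappa\sqrt\eps\,(t_1+j+1)-\kappa'(t_1+j)\bigr\}\to0,\\
\E^\Q[e^{\cR_\tau};\tau\le t_1,\ E^c]&\le2\exp\bigl\{\kappa\eps^{-1/2}(1+\eps t_1)-\tfrac12\zeta^2\eps^{-3/4}\bigr\}\to0.
\end{align*}
Together with \eqref{eq:fine}, this shows that $\E^\Q[e^{\cR_\tau}]\le\exp\{(\Xi_\zeta+o(1))/\sqrt\eps\}$. By \eqref{eq:Q}, Lemma~\ref{lem:red}, and Step~1, a bound of the same form holds for $\sup_\Theta\cP_\ell(\theta,a^{[\eps]})$.

It remains to show that $\limsup_{\zeta\downarrow0}\Xi_\zeta\le\Xi$. By compactness of $\rho(\Theta)$, it suffices to consider sequences $\zeta_j\downarrow0$ and $\rho_j\to\rho_0$ in $\rho(\Theta)$. For each fixed $\zeta$, eventually $\Theta_{\rho_j,\zeta_j}\subset\Theta_{\rho_0,\zeta}$, and $w$ is monotone under inclusion. As $\zeta\downarrow0$, the compact sets $\Theta_{\rho_0,\zeta}$ decrease to $\Theta_{\rho_0}$. Dominated convergence in \eqref{eq:w} then gives $w(\Theta_{\rho_0,\zeta})\downarrow w(\Theta_{\rho_0})$. Hence $\limsup_jw(\Theta_{\rho_j,\zeta_j})\le w(\Theta_{\rho_0})$, as required.\qed

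\section{A Regret Identity and an Exponential Moment}\label{B}

The two lemmas below describe the regret of the rule $\hat a$ in \eqref{eq:hat}. Put
\[
A_t:=\int_0^t\frac{D(\hat m_u)}{1+u}\d u,\qquad\text{and, for regular }\theta,\qquad H_t:=\int_0^t\frac{|D(\hat m_u)-k|}{1+u}\d u.
\]
Thus $|A_t-k\log(1+t)|\le H_t$.

\begin{lem}\label{lem:path}
For every $\theta$,
\[
R^{\hat a}_t=\tfrac12A_t+k_0-\Delta_t,
\]
where $k_0\in[0,|a_*|^2/2]$ is a constant, $\Delta_t\ge0$, and $\tE[\Delta_t]\le(n+|y|^2)/2$.
\end{lem}

\begin{proof}
The function $F(t,z):=(1+t)\phi(z/(1+t))$ is $C^1$. Its spatial gradient is $\Pi(z/(1+t))$, its time derivative is $-\frac12|\Pi(z/(1+t))|^2$, and its weak Laplacian is $D(z/(1+t))/(1+t)$. It\^o's formula applies by mollification, since this Laplacian is bounded and $Z_t$ has a density for $t>0$. It gives
\[
L^{\hat a}_t-G_t=(1+t)\phi(\hat m_t)-\phi(0)-\tfrac12A_t.
\]
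On the other hand, $\Pi(y)=a_*$ implies
\[
L^*_t-G_t=(1+t)\{\phi(y)+a_*^\top(\hat m_t-y)\}+\tfrac12|a_*|^2.
\]
The identity follows with $k_0:=\frac12|a_*|^2-\frac12\min_C|a|^2$ and
\[
\Delta_t:=(1+t)\{\phi(\hat m_t)-\phi(y)-\nabla\phi(y)^\top(\hat m_t-y)\}.
\]
As $\phi$ is convex with $1$-Lipschitz gradient, $0\le\Delta_t\le\frac12(1+t)|\hat m_t-y|^2$. Finally, $\hat m_t-y=(\tilde W_t-y)/(1+t)$, which gives the bound on the mean.
\end{proof}

\begin{lem}\label{lem:H}
Let $\lambda>0$. If $\theta$ is regular, then $\log\tE[e^{\lambda H_t}]=o(\log t)$ as $t\to\infty$. If $\theta$ is smooth, then $\tE[e^{\lambda H_\infty}]<\infty$.
\end{lem}

\begin{proof}
Under $\tP$, the process $O_u:=e^{-u/2}(\tilde W_{e^u-1}-y)$ solves $\mathrm dO_u=-\frac12O_u\d u+\mathrm d\bar W_u$ with $O_0=-y$, for a Brownian motion $\bar W$. With $T:=\log(1+t)$,
\[
H_t=\int_0^Tf_u(O_u)\d u,\qquad f_u(z):=|D(y+e^{-u/2}z)-k|\le n.
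\]
If $\theta$ is smooth, then $f_u(z)\le Me^{-u/2}|z|$ for almost all $z$. Jensen's inequality for the probability measure $\frac12e^{-u/2}\d u$ gives $\tE[e^{\lambda H_\infty}]\le\sup_u\tE[e^{2\lambda M|O_u|}]<\infty$.

Now let $\theta$ be regular, and fix $M$ so large that $\kappa:=2\lambda n/M^2\le1/8$. Put
\[
f^M_u(z):=2\lambda f_u(z)\mathbf 1_{\{|z|\le M\}},\qquad I:=\int_0^T|O_u|^2\d u.
\]
Since $2\lambda f_u(z)\le f^M_u(z)+\kappa|z|^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\bigl(\tE[e^{\lambda H_t}]\bigr)^2\le\tE\Bigl[\exp\int_0^Tf^M_u(O_u)\d u\Bigr]\;\tE[e^{\kappa I}].
\end{equation}

For the second factor, It\^o's formula for $|O|^2$ gives $I\le|y|^2+nT+2\int_0^TO_u^\top\d\bar W_u$. The variable $\exp(4\kappa\int_0^TO_u^\top\d\bar W_u-8\kappa^2I)$ has mean at most one, and $2\kappa-8\kappa^2\ge\kappa$. Hence
\[
\tE[e^{\kappa I}]\le e^{2\kappa(|y|^2+nT)}.
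\]

For the first factor, regularity says that $\|f^M_u\|_{L^1(\R^n)}\to0$ as $u\to\infty$. The transition densities of $O$ over times at least $\eta$ are bounded by a constant $c_\eta$. Therefore, for every $\eta\in(0,1)$,
\[
\omega_j:=\sup_{u_0\ge j,\ z\in\R^n}\tE\Bigl[\int_{u_0}^{u_0+1}f^M_u(O_u)\d u\Bigm|O_{u_0}=z\Bigr]\le2\lambda n\eta+c_\eta\sup_{u\ge j}\|f^M_u\|_{L^1},
\]
so that $\omega_j\to0$. We use the argument of Khas'minskii~\cite{Kha}. Given $O_j$, the $i$th moment of $\int_j^{j+1}f^M_u(O_u)\d u$ is at most $i!\,\omega_j^i$, as one sees by ordering the integration variables and applying the Markov property. Its conditional exponential moment is thus at most $(1-\omega_j)^{-1}$ when $\omega_j<1$, and it is always at most $e^{2\lambda n}$. Multiplying over unit intervals shows that the first factor in \eqref{eq:CS} is $e^{o(T)}$. Consequently,
\[
\limsup_{t\to\infty}T^{-1}\log\tE[e^{\lambda H_t}]\le n\kappa=2\lambda n^2/M^2,
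\]
and we let $M\to\infty$.
\end{proof}

\end{document}
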